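# Binary Distribution Estimation under Local Privacy: A Proof by Restarting

Claude

*Autonomous unpublished manuscript*

## Abstract

Kairouz, Bonawitz, and Ramage showed that Warner's randomized response is an optimal way to collect a private bit, for every loss function, sample size, and privacy level. This note proves their theorem without any calculation. The definition of privacy lets a user of any mechanism flip her bit with probability $e^{-\varepsilon}$ and start over. The bit she holds when she stops is Warner's response, and the analyst can finish the mechanism from there. The proof uses no outside results, and it derives the optimal mechanism instead of verifying it.

## 1. Introduction

A service that wants to know how many of its users have some sensitive property need not learn which ones do. Under local differential privacy (Kasiviswanathan et al., 2011; Duchi et al., 2013), each user randomizes her answer before sending it. Many randomizers meet a given privacy requirement, and one might expect the best choice to depend on how error is measured. For a yes-or-no question, it does not.

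**Optimality of randomized response.** Theorem 2 of Kairouz, Bonawitz, and Ramage (2016) states that the randomized response of Warner (1965), written W-RR, minimizes the minimax risk over all private mechanisms on a binary alphabet. Their proof imports the fact that W-RR can simulate every such mechanism, and then establishes a data processing inequality for the minimax risk. The substance lies in the imported fact, so we prove it here as well.

**Contributions.**

1. We prove the full theorem by applying the definition of privacy recursively (Section 3).
2. We show that the same argument finds the optimal mechanism for a family of constraints on $k$-ary alphabets. This recovers the known optimum for asymmetric binary privacy and shows where the binary assumption enters (Section 4).

**Related work.** The simulation property has been proved in two main ways. Kairouz, Oh, and Viswanath (2014; 2015) compare hypothesis testing regions and appeal to the theorem of Blackwell (1953). Other authors solve linear equations for the simulator. Gupte and Sundararajan (2010) do this by Cramer's rule for the geometric mechanism, whose two-point case is W-RR. Murtagh and Vadhan (2016, Lemma 3.5) give an explicit simulator for $(\varepsilon,\delta)$-privacy. Its $\delta=0$ case is the simplest earlier proof we know; see also Steinke (2024) and Saha and Ramdas (2026, proof of Theorem 2.2). That proof already takes only a few lines, so our gain over it is modest. Section 3 compares the two.

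Our ingredients are classical. Reading a lower bound on a distribution as a coin toss goes back to Doeblin and underlies the splitting of Markov chains (Athreya and Ney, 1978; Nummelin, 1978). In privacy, such a toss appears in the blanket of Balle et al. (2019) and the clones of Feldman et al. (2021). Iterating it is an instance of the Riesz decomposition for a killed Markov chain (Kemeny et al., 1976). We have not seen the iteration used to derive Warner's mechanism, and this use is all that we put forward as new.

## 2. Preliminaries

### 2.1 Local differential privacy

A mechanism $Q$ assigns to each of $k$ inputs $x$ a distribution $Q_x$ on a finite output alphabet of any size. We regard the $Q_x$ as the rows of a stochastic matrix. For $\varepsilon\in[0,\infty)$, the mechanism is $\varepsilon$-locally differentially private if

$$
Q_x(E)\ \ge\ \lambda\, Q_{x'}(E),\qquad \lambda=e^{-\varepsilon}, \tag{1}
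$$

for all inputs $x,x'$ and all sets $E$ of outputs. We write $\mathcal D_\varepsilon$ for the class of these mechanisms.

### 2.2 Private distribution estimation

Each of $n$ users holds an independent sample from an unknown distribution $\mathbf p$ and passes it independently through $Q$. The analyst sees the reports $Y^n$ and returns an estimate $\hat{\mathbf p}$. For any loss $\ell$ whose expectations are defined, put

$$
r_{\ell,\varepsilon,k,n}(Q)=\inf_{\hat{\mathbf p}}\ \sup_{\mathbf p}\ \mathbb E\,\ell(\mathbf p,\hat{\mathbf p}),
\qquad
r_{\ell,\varepsilon,k,n}=\inf_{Q\in\mathcal D_\varepsilon} r_{\ell,\varepsilon,k,n}(Q). \tag{2}
$$

Estimators may be randomized, as in Kairouz et al. (2016, Supplementary Section A). Our Supplementary Section B shows that the theorem needs this convention for general losses, but not for convex ones.

## 3. Binary Alphabets

Let the inputs be $0$ and $1$. W-RR is the one-bit mechanism under which *a lie is $\lambda$ times as likely as the truth*:

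$$
Q_{\mathrm{WRR}}=\frac1{1+\lambda}\begin{bmatrix}1&\lambda\\ \lambda&1\end{bmatrix}\in\mathcal D_\varepsilon .
$$

**Theorem 1** (Kairouz, Bonawitz, and Ramage). *Let $k=2$, $n\ge1$, and $\varepsilon\ge0$. For every $Q\in\mathcal D_\varepsilon$ and every estimator based on $Q$, some estimator based on W-RR has the same law under every $\mathbf p$. In particular, $Q_{\mathrm{WRR}}$ attains $r_{\ell,\varepsilon,2,n}$ for every loss $\ell$.*

**Proof.** It suffices to show that the analyst can turn a W-RR answer into a $Q$-report. He can then do so independently for all users and apply the given estimator, incurring the same expected loss at every $\mathbf p$. If $\varepsilon=0$, the rows of $Q$ coincide and he samples the common row. So let $\lambda<1$.

By (1), each $Q_x$ is a mixture of $Q_{1-x}$, with weight $\lambda$, and some leftover distribution $W_x$. A user holding $x$ can therefore sample from $Q_x$ as follows.

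> Toss a coin that shows heads with probability $\lambda$. On heads, flip your bit and start over. On tails, report a draw from $W_Z$, where $Z$ is the bit you now hold.

(If she were interrupted at the $m$-th head and told to draw directly from her new row of $Q$, her report would have law $Q_x$, by induction on $m$. The interruption has probability $\lambda^m\to0$.)

For every $j\ge0$, making exactly $2j+1$ flips is $\lambda$ times as likely as making exactly $2j$. Hence $Z\ne x$ is $\lambda$ times as likely as $Z=x$, which says that $Z$ is a W-RR answer. The final draw looks only at $Z$, so the analyst can make it. ∎

The proof holds word for word on any measurable output space.

**Comparison with the explicit simulator.** The simplest earlier proof starts from Warner's probabilities and writes down the solution $W_x=(e^\varepsilon Q_x-Q_{1-x})/(e^\varepsilon-1)$ of the system $Q=Q_{\mathrm{WRR}}W$. It checks that each $W_x$ is a distribution, and then verifies

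$$
\frac{e^\varepsilon}{e^\varepsilon+1}\cdot\frac{e^\varepsilon Q_x-Q_{1-x}}{e^\varepsilon-1}
+\frac{1}{e^\varepsilon+1}\cdot\frac{e^\varepsilon Q_{1-x}-Q_x}{e^\varepsilon-1}=Q_x .
$$

Our leftover distributions are these same $W_x$. This is unavoidable: $Q_{\mathrm{WRR}}$ is invertible for $\varepsilon>0$, so there is only one simulator.

The difference is that our proof has no system to solve and no identity to expand. The simulator is the slack in the privacy inequality, and Warner's probabilities arise as the parity of the number of flips. The one added step is that the coin eventually shows tails. The proof is therefore simpler in what it asks the reader to know and compute, though it does not occupy fewer lines.

## 4. $k$-ary Alphabets

The argument does not need the optimal mechanism in advance, so it can be used to find one. Let $A$ be a nonnegative $k\times k$ matrix with row sums at most one. Consider the walk on the input alphabet that moves from $x$ to $x'$ with probability $A_{xx'}$ and stops with the remaining probability. Assume that it stops almost surely from every start, and let $R_A$ be the mechanism that reports where it stops. Inequalities between matrices are entrywise.

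**Proposition 2.** *The mechanism $R_A$ satisfies $R_A\ge AR_A$, and every mechanism $Q$ with $Q\ge AQ$ equals $R_AW$ for some stochastic matrix $W$. Thus $R_A$ has the least minimax risk among such mechanisms, for every loss and sample size.*

**Proof.** See Supplementary Section A. ∎

**Asymmetric binary privacy.** Suppose the two answers need different protection, so that the constraints are $Q_0\ge\alpha Q_1$ and $Q_1\ge\beta Q_0$, with $\alpha,\beta\in[0,1]$ and $\alpha\beta<1$. By Proposition 2, it is optimal to flip a $0$ with probability $\alpha$, flip a $1$ with probability $\beta$, and repeat until a flip fails. This is the mechanism of Acharya et al. (2020, Theorem 2). The case $\beta=0$ is that of Mangat (1994).

**The $k$-ary randomized response.** Let $Q_{\mathrm{KRR}}^{\varepsilon}$ be the $k\times k$ mechanism under which the truth is $e^\varepsilon$ times as likely as each particular lie. Fix $k\ge2$ and $\varepsilon>0$, and let $A$ have zero diagonal and all other entries equal to $\lambda/(k-1)$. Averaging (1) over $x'\neq x$ shows that every $Q\in\mathcal D_\varepsilon$ satisfies $Q\ge AQ$.

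By symmetry, $R_A$ has a common diagonal entry $a$ and a common off-diagonal entry $b>0$. Conditioning on the first step gives $(k-1)b=\lambda\,(a+(k-2)b)$. So $R_A=Q_{\mathrm{KRR}}^{\varepsilon'}$, where

$$
e^{\varepsilon'}-1=(k-1)(e^\varepsilon-1).
$$

Thus $Q_{\mathrm{KRR}}^{\varepsilon'}$ simulates every mechanism in $\mathcal D_\varepsilon$ for any $k$. It belongs to $\mathcal D_\varepsilon$ exactly when $k=2$.

## 5. Conclusion

On a binary alphabet, local privacy allows a user to answer as her opposite would with probability $e^{-\varepsilon}$. Her opposite is allowed the same, and following this to its end produces Warner's mechanism. Whatever else a private mechanism does can be left to the analyst, which is why the choice of loss plays no role.

## Supplementary Material

The proof of Theorem 1 does not use this material.

### A. Proof of Proposition 2

The entry $(AR_A)_{xz}$ is the probability that the walk from $x$ moves at least once and stops at $z$. Hence $R_A\ge AR_A$.

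Suppose $Q\ge AQ$. Then $Q_x$ is a mixture of the rows $Q_{x'}$, with weights $A_{xx'}$, and a leftover distribution $W_x$. If the leftover has weight zero, choose $W_x$ arbitrarily. Run the walk from $x$, and draw from $W_z$ if it stops at $z$. The result has law $(R_AW)_x$.

If the walk is instead interrupted after $m$ moves and the draw is made from its current row of $Q$, the result has law $Q_x$, by induction on $m$. The probability of interruption tends to zero because the walk stops almost surely. Therefore $Q=R_AW$. An analyst who applies $W$ independently to each $R_A$-report can reproduce the law of any estimator based on $Q$. ∎

### B. Deterministic Estimators

**Convex losses.** Suppose $\ell(\mathbf p,\cdot)$ is convex, and let $\hat{\mathbf p}$ be an estimator based on a binary-input mechanism $Q\in\mathcal D_\varepsilon$. Replace the simulated estimator of Theorem 1 by its conditional mean given the W-RR answers. This is a deterministic function of those answers and does not depend on $\mathbf p$. By Jensen's inequality, its expected loss is at most that of $\hat{\mathbf p}$ at every $\mathbf p$. So W-RR remains optimal when only deterministic estimators are allowed. This covers $\ell_1$ and $\ell_2^2$.

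**General losses.** Fix $n$ and $\varepsilon$, let $M=2^n+1$, and write $p_1$ for the probability of input $1$. Let the loss be $1$ if $|\hat p_1-p_1|>1/(2M)$ and $0$ otherwise.

A deterministic estimator based on W-RR takes at most $2^n$ values. The intervals of length $1/M$ centered at these values cannot cover $[0,1]$, so its worst-case risk is $1$.

Now let $Q\in\mathcal D_\varepsilon$ ignore its input and report a uniform element of $\{1,\dots,M\}$. The deterministic estimator $\hat p_1=(Y_1-\tfrac12)/M$ has risk at most $1-1/M$ at every $\mathbf p$. Optimality for all losses therefore requires randomized estimators.
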